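# A Level-Shift Proof of the Regret Bounds for Neural Regret-Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural regret-matching solves distributed constraint optimization problems by sampling from estimates of a regret table whose small entries are rounded up to a threshold $\delta_t$. Deng, Yu, Wang and An state three guarantees for this approach, and the main one bounds the regret in terms of the estimation errors. We derive all three from one short, self-contained lemma. The idea is to measure only the part of the table above a fixed level, which rounding cannot change once the level reaches the threshold. The resulting bound has smaller constants and is valid at every cost scale when the errors are measured by their norms. The original form, with squared norms, follows whenever $L+5\delta_T\ge 1/4$, where $L$ is the local cost gap and $T$ is the horizon. This covers every schedule $\delta_t=t^\alpha$ with $\alpha\ge0$, and we show that the squared form is false without some scale condition.

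## 1 Introduction

In a distributed constraint optimization problem (DCOP) [Modi *et al.*, 2005], agents choose values for their own variables so as to minimize a sum of local costs. Regret-matching [Hart and Mas-Colell, 2000] has been used for local search in this setting [Chapman *et al.*, 2011; Zilberstein *et al.*, 2026]. Deng *et al.* [2021] run it separately under each context of a pseudo tree. They round small regrets up to encourage exploration, and they replace the regret table by a neural estimate. Their Theorems 1 and 2 concern the tabular scheme. Their Theorem 3, which we regard as the main theorem, concerns the neural one.

The classical analysis of regret-matching expands a squared norm and cancels the cross term by orthogonality [Blackwell, 1956; Hart and Mas-Colell, 2000]. It extends to regret-matching$^+$, which rounds negative entries to zero [Tammelin *et al.*, 2015]. It also extends to estimated regrets [Waugh *et al.*, 2015; Morrill, 2016], where it has since been sharpened and simplified [D'Orazio *et al.*, 2019; D'Orazio, 2020; Morrill *et al.*, 2021].

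Rounding to a positive threshold, however, can increase the norm. One can charge the squared threshold in every round, but this is too costly for the main theorem. One can also run a second, fictitious table that is rounded to zero, and prove that the two tables stay close.

In this paper, we avoid both devices by shifting the potential. Our contributions are as follows. (1) We prove one inequality for the part of the rounded table above an arbitrary level $c$. (2) Taking $c=0$ gives Theorem 1 of Deng *et al.* exactly. Taking $c=\delta_T$ gives their Theorem 2 under the weaker hypothesis $\delta_t=o(t)$, which we show is necessary. (3) The same choice $c=\delta_T$ gives the main theorem. With unsquared error norms it holds unconditionally, and with squared error norms it holds when $L+5\delta_T\ge1/4$. (4) We give a counterexample to the squared form at small scales, so a restriction of this kind cannot be avoided. Theorems 1–3 are numbered as in [Deng *et al.*, 2021]. Complete proofs are in Appendix A and use no external result.

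## 2 Backgrounds

This section fixes the model and records three immediate consequences of the definitions.

### 2.1 DCOPs and Contexts

Each variable $x_i$ has a finite domain $D_i$, and each pair of neighboring variables has a cost function $f_{ij}:D_i\times D_j\to\mathbb R_{\ge0}$. The variables are arranged in a pseudo tree. A *context* of $x_i$ is an assignment to those ancestors that are adjacent to $x_i$ or to one of its descendants. There are finitely many contexts.

In round $t$, the variable receives a context and chooses a distribution $\pi^t$ on $D_i$. It then learns the local cost $S^t(d)=\sum_j f_{ij}(d,d_j^t)$ of each $d\in D_i$, where $d_j^t$ is the value reported by neighbor $x_j$. We fix $x_i$ and write

$$n=|D_i|,\qquad L=\sum_j\big(\max f_{ij}-\min f_{ij}\big).$$

Any two entries of $S^t$ differ by at most $L$.

Maxima, absolute values, inequalities and the positive part $v^+=\max(0,v)$ are taken entrywise. A scalar is identified with a constant vector, and $\|\cdot\|$ is the Euclidean norm.

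### 2.2 Rounded and Estimated Regret

We also fix a context, and call round $t$ a *visit* if $x_i$ receives it. The instantaneous regret is $r^t=\langle\pi^t,S^t\rangle-S^t$ on a visit and $r^t=0$ otherwise. The regret is $R^T=\sum_{t=1}^T r^t$. Given thresholds $0<\delta_1\le\delta_2\le\cdots$, the rounded regret is defined by $\bar R^0=0$ and

$$\bar R^t=\begin{cases}\max(\delta_t,\ \bar R^{t-1}+r^t)&\text{on a visit,}\\ \bar R^{t-1}&\text{otherwise.}\end{cases}\tag{1}$$

On a visit, the agent holds an estimate $\hat R^{t-1}$ of $\bar R^{t-1}$. It chooses $\pi^t$ proportional to $(\hat R^{t-1})^+$, or uniform if that vector is zero. Put

$$\epsilon^t=\hat R^t-\bar R^t,\qquad E_T=\sum_{t=1}^{T-1}\|\epsilon^t\|_1 .$$

The *tabular scheme* has $\hat R^t=\bar R^t$. The *neural scheme* reads $\hat R^t$ from a cache or a network. We assume nothing about the estimates or the neighbors' behavior, so our upper bounds hold on every run, for every variable and context.

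### 2.3 Three Basic Facts

- **(F1)** $|r^t|\le L$. On a visit, $\langle\pi^t,S^t\rangle$ is an average of the entries of $S^t$.
- **(F2)** $\langle(\hat R^{t-1})^+,r^t\rangle=0$. On a visit, $(\hat R^{t-1})^+$ is a multiple of $\pi^t$, possibly zero, and $\langle\pi^t,r^t\rangle=0$.
- **(F3)** $R^t\le\bar R^t$. Both start at zero and receive the same increments, and rounding only raises entries.

## 3 Level Shift for Rounded Regret

We introduce the shifted potential in Sect. 3.1 and apply it to the tabular scheme in Sect. 3.2.

### 3.1 The Shifted Potential

Suppose that the threshold is $10$ and that the table is $(14,7)$ just before rounding. Rounding produces $(14,10)$ and raises the squared norm from $245$ to $296$. The part of the table above level $10$, by contrast, is $(4,0)$ both before and after.

We therefore follow $(\bar R^t-c)^+$ for a fixed level $c$. Rounding does not affect it as long as $\delta_t\le c$. Each of its entries is also within $c+|\epsilon^t(d)|$ of the sampling weight $\hat R^t(d)^+$, so by (F2) it is nearly orthogonal to the next increment. These two observations give the following lemma.

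**Lemma 1.** *For every $c\ge0$ and $T\ge1$,*

$$\big\|(\bar R^T-c)^+\big\|^2\le nL(L+2c)T+2LE_T+n\sum_{t=1}^T\big((\delta_t-c)^+\big)^2 .$$

### 3.2 The Tabular Scheme

Here $E_T=0$. Theorem 1 comes from the level $c=0$, and the positive half of Theorem 2 comes from the level $c=\delta_T$.

**Theorem 1.** *In the tabular scheme, for all $T$ and $d$,*

$$\bar R^T(d)\le\sqrt{n\Big(TL^2+\sum_{t=1}^T\delta_t^2\Big)} .$$

**Theorem 2.** *If $\delta_t/t\to0$, the tabular scheme is no-regret: the sum of $\max_d R^T(d)^+$ over all contexts is $o(T)$. If $\delta_t/t\not\to0$, this conclusion fails on a DCOP with two variables.*

Deng *et al.* state the no-regret property under the stronger hypothesis $\delta_t/\sqrt t\to0$. That $\delta_t/t\to0$ suffices is also implicit in the error-free case of their Theorem 3.

## 4 Extending to Neural Estimates

We now state the main theorem, and then explain the scale condition in its last part.

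### 4.1 The Main Bound

For $p\in\{1,2\}$, let

$$B_p=\sqrt{Ln\Big(\big(4\sqrt n\,\delta_T+L\big)T+4\sum_{t=1}^T\|\epsilon^t\|^p\Big)} .$$

In the text of [Deng *et al.*, 2021] from which we work, the main theorem reads $R^T(d)\le B_2$. However, only $B_1$ scales like the regret when costs, thresholds and estimates are multiplied by a common factor. We treat both forms. Lemma 1 already accounts for estimation errors, so we again take $c=\delta_T$.

**Theorem 3.** *For arbitrary estimates, and for all $T$ and $d$,*

$$R^T(d)\le\sqrt{nL^2T+2(n+1)L\delta_TT+2LE_T}.\tag{2}$$

*Consequently:*

*(a) $R^T(d)\le B_1$.*

*(b) $R^T(d)\le B_2$ whenever $L+5\delta_T\ge1/4$.*

The condition in (b) holds on every instance when $\delta_t=t^\alpha$ with $\alpha\ge0$. This includes all the schedules proposed by Deng *et al.*, whose experiments use $\alpha=0.45$. The bound $B_2$ also holds for every schedule when the costs are integers, since then either $L\ge1$, or $L=0$ and the regret vanishes.

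### 4.2 Necessity of a Scale Condition

When all quantities are scaled down, the squared errors in $B_2$ become negligible relative to the other terms. The strategies do not change, so a bad estimate does the same relative damage as before. Thus the restriction in (b) reflects a defect of the squared statement itself. We have not optimized its constants.

**Proposition 1.** *There is a run with estimated regrets on a two-variable DCOP, with $n=2$, $T=100$ and $L=\delta_t=10^{-4}$, in which $R^T(d)>B_2$ for some $d$.*

## 5 Comparison with Earlier Proofs

**Borrowed ideas.** The quadratic potential and (F2) are due to Blackwell [1956] and Hart and Mas-Colell [2000]. Fact (F3) is the domination argument of Tammelin *et al.* [2015]. Subtracting the sampling weights to bound the cross term by an $\ell_1$ error is the argument of D'Orazio *et al.* [2019, Theorem 1]. That paper, following Greenwald *et al.* [2006], also has the factor $n-1$ that we use in Theorem 3(b). At $c=0$ and without errors, our computation is the one by which Deng *et al.* prove their Theorem 1. Truncation at a level is a standard device in analysis. Our contribution is to use it to remove rounding from the argument.

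**Removed steps.** The shortest route to the main theorem that we can assemble from earlier work has three stages:

1. Introduce a second table $Q^t=(Q^{t-1}+r^t)^+$, with $Q^0=0$, which dominates $R^t$.
2. Prove by induction that $Q^t\le\bar R^t\le Q^t+\delta_T$ for $t\le T$, so that $\hat R^t$ is also an estimate of $Q^t$.
3. Prove a regret bound for approximate regret-matching$^+$ [Morrill, 2016; D'Orazio, 2020; Morrill *et al.*, 2021] and apply it to $Q^t$.

Theorem 1 then has a potential argument of its own. Our proof has no second table and no induction comparing two tables. It expands a square once, for all three theorems, and the only added step is a scalar inequality that undoes the shift.

**Scope of the comparison.** The form of the original bound suggests the three-stage route. We were able to consult only the opening part of the appendix of Deng *et al.*, which concerns their Theorem 1. We therefore make no line-by-line comparison with their proof of Theorem 3.

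## 6 Conclusion

Rounding does not change the part of a regret table that lies above the threshold. Measuring that part reduces the analysis of both the tabular and the neural scheme to one telescoping inequality. It gives the main bound at every scale with unsquared errors. It also gives the squared form when $L+5\delta_T\ge1/4$, and some condition of this kind is necessary.

## A Technical Proofs

The main theorem needs only A.1 and A.4.

### A.1 Proof of Lemma 1

Let $q^t=(\bar R^t-c)^+$, so $q^0=0$. In every round, visit or not, Eq. (1) gives $\bar R^t-c\le\max(\delta_t-c,\ q^{t-1}+r^t)$. Take positive parts, square, and sum over the entries. By (F1),

$$\|q^t\|^2\le n\big((\delta_t-c)^+\big)^2+\|q^{t-1}\|^2+2\langle q^{t-1},r^t\rangle+nL^2 .$$

The inner product vanishes for $t=1$. For $t\ge2$, facts (F2) and (F1) and the inequality $|u^+-v^+|\le|u-v|$ give

$$\langle q^{t-1},r^t\rangle=\big\langle(\bar R^{t-1}-c)^+-(\hat R^{t-1})^+,\ r^t\big\rangle\le L\big(nc+\|\epsilon^{t-1}\|_1\big).$$

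Sum over $t=1,\dots,T$. ∎

### A.2 Proof of Theorem 1

Apply Lemma 1 with $c=0$ and $E_T=0$. ∎

### A.3 Proof of Theorem 2

By (F3) and Lemma 1 with $c=\delta_T$,

$$R^T(d)\le\delta_T+\sqrt{nL(L+2\delta_T)T}.$$

This is $o(T)$ when $\delta_T=o(T)$, and there are finitely many contexts.

For the converse, take a root with domain $\{a,b\}$ and one child, with $f(a,\cdot)=0$ and $f(b,\cdot)=\lambda>0$. The root has a single context, $L=\lambda$, and

$$r^t(a)=\lambda\pi^t(b),\qquad r^t(b)=-\lambda\pi^t(a).\tag{3}$$

Let $\lambda=1$. For $t\ge1$, Eq. (1) gives $\bar R^t(a)\le\delta_t+t$ and $\bar R^t(b)\ge\delta_t$. Hence $\pi^{t+1}(b)\ge\delta_t/(2\delta_t+t)$.

If $\delta_t/t\not\to0$, there is $\gamma>0$ with $\delta_m\ge\gamma m$ for infinitely many $m$. For such $m$ and $m\le t<2m$, we have $\delta_t\ge\gamma t/2$, so $\pi^{t+1}(b)\ge\gamma/(2\gamma+2)$. Since every $r^t(a)$ is nonnegative, $R^{2m}(a)\ge m\gamma/(2\gamma+2)$. ∎

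### A.4 Proof of Theorem 3

We may assume that $\rho=R^T(d)>0$. Then $\rho^2\le\big((\rho-\delta_T)^+\big)^2+2\delta_T\rho$, as one sees separately for $\rho\le\delta_T$ and $\rho>\delta_T$. Moreover, $\rho\le\bar R^T(d)$ by (F3) and $\rho\le LT$ by (F1). Hence

$$\rho^2\le\big\|(\bar R^T-\delta_T)^+\big\|^2+2L\delta_TT,$$

and Lemma 1 with $c=\delta_T$ proves (2). It remains to compare constants.

**(a)** Use $2(n+1)\le4n^{3/2}$ and $\|\epsilon^t\|_1\le\sqrt n\,\|\epsilon^t\|$ in (2).

**(b)** Since $\rho>0$, we have $n\ge2$, and so $4n^{3/2}-2(n+1)\ge8\sqrt2-6>5$. Applying $2|e|\le4ne^2+\frac1{4n}$ to each error entry gives $2E_T\le4n\sum_{t=1}^T\|\epsilon^t\|^2+T/4$. Thus (2) yields

$$\rho^2\le B_2^2+LT\big(\tfrac14-5\delta_T\big),\tag{4}$$

which already settles the case $\delta_T\ge1/20$.

For the full condition, note that the largest entry of $r^t$ is nonnegative, the smallest is nonpositive, and they differ by at most $L$. Their squares therefore sum to at most $L^2$, so $\|r^t\|^2\le(n-1)L^2$. Using this in place of $nL^2$ in A.1 lowers the right side of (4) by $L^2T$. We obtain $\rho^2\le B_2^2+LT(\frac14-5\delta_T-L)\le B_2^2$. ∎

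### A.5 Proof of Proposition 1

Use the instance of Eq. (3) with $\lambda=\delta_t=10^{-4}$ and $T=100$. Let the network initially output $\hat R^0(a)=0$ and $\hat R^0(b)=100\lambda$. The agent bootstraps from these values and afterwards reads its cache, so that $\hat R^t=\max(\lambda,\hat R^{t-1}+r^t)$.

By induction, $0\le\hat R^t(a)\le t\lambda$ and $\hat R^t(b)\ge(100-t)\lambda$. Hence $\pi^{t+1}(b)\ge1-t/100$ for $0\le t\le99$, and Eq. (3) gives $R^{100}(a)\ge50.5\lambda$.

In each round, $\hat R$ and $\bar R$ are updated by the same entrywise 1-Lipschitz map. Therefore $\|\epsilon^t\|\le\|\epsilon^0\|=100\lambda$, and

$$B_2^2\le200(4\sqrt2+1)\lambda^2+8\cdot10^6\lambda^3<2200\lambda^2<R^{100}(a)^2 .\qquad∎$$
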